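# Buffer Sizing Without Fairness in a Round-Based Model of TCP Reno

Claude

*Autonomous unpublished manuscript*

## Abstract

A congested link stays busy only if its buffer can absorb the swings in the total window of the flows crossing it. For $n$ long-lived TCP Reno flows and a bandwidth-delay product of $\mathrm{BDP}$ packets, Spang, Arslan and McKeown proved that a buffer of $\Delta\,\mathrm{BDP}/\sqrt n$ is enough. They assume that every window stays within a factor $\Delta$ of the fair share, and that few flows back off together. We keep their round-based model with equal round-trip times, measure performance by long-run averages, and assume nothing about fairness.

For a drop-tail queue in which few flows back off together, we prove an exactly tight bound on how far the total window falls on average. We then remove the second assumption too, by adding randomness. Suppose $\mathrm{BDP}\ge 2n$, and the router knows $n$ and the total window and marks flows at random. Then unmodified Reno fills the link without overflow, in all but a $\delta$ fraction of rounds, with a buffer of
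$$O\big(L\cdot \mathrm{BDP}/n+\sqrt{L\cdot \mathrm{BDP}}\big),\qquad L=\ln\big(60\min(n,\mathrm{BDP}/n)/\delta\big).$$
For large windows, bounded average load and $\delta\le 1/10$, every scheme that marks packets or flows independently at a common rate needs $\Omega(\mathrm{BDP}/n+\sqrt{\mathrm{BDP}})$. If the senders randomize instead, and $n\ge1/\delta$, a drop-tail buffer of $2\,\mathrm{BDP}/(n\delta)$ fills the link in all but a $\delta$ fraction of rounds, at the price of a higher loss rate.

## 1 Introduction

When a TCP Reno flow sees congestion, it halves its window. The packets stored at the bottleneck must keep the link busy until the windows grow back. Any storage beyond this adds cost and delay, so we would like to know how little is enough.

The standard answer for $n$ flows is $\mathrm{BDP}/\sqrt n$, due to Appenzeller, Keslassy and McKeown [2]. The main theorem of Spang, Arslan and McKeown [1] derives this rule without treating the windows as independent. It says that with a buffer of $B$ packets, a congestion event leaves the total window at or above
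$$\mathrm{BDP}+B-\Delta\,\mathrm{BDP}/\sqrt n .$$
Apart from asking that windows be at least two packets, it has two conditions.

**Condition 1: The flows are almost fair.** Every window is always within a factor $\Delta$ of $\mathrm{BDP}/n$. The measurements in [1] give $\Delta\approx4$ for Reno, growing slowly with $n$.

**Condition 2: The flows are desynchronized.** At most $n^2/(\Delta\,\mathrm{BDP})+\sqrt n$ flows back off in the event.

Neither condition is derived from the behavior of TCP. The authors of [1] sketch a randomized Reno aimed at Condition 2, which still assumes Condition 1 and still gives $\mathrm{BDP}/\sqrt n$. They leave open the design of an algorithm that needs only $O(\mathrm{BDP}/n)$.

This paper removes the conditions and lowers the bound. Our tool, in Section 2, is a conservation law: the squares of the window reductions add up to at most about two thirds of the total window per round, however unfair the flows are.

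In Section 3 we apply it to drop-tail queues. Without fairness no such bound can hold in *every* round, since one flow might own nearly the whole window. We show that it does hold on average, with a sharp constant. We also show that a variant of the randomized Reno of [1] achieves $O(\mathrm{BDP}/n)$.

In Section 4 we leave Reno unchanged and let the router mark flows. For fixed $\delta$, the buffer requirement drops below $\mathrm{BDP}/\sqrt n$ by a factor of order at least $\sqrt r/\ln(2r)$, where $r=\min(n,\mathrm{BDP}/n)$. At $n=\sqrt{\mathrm{BDP}}$, it goes from $\mathrm{BDP}^{3/4}$ to $O(\mathrm{BDP}^{1/2}\log \mathrm{BDP})$. Sections 5 to 7 give recommendations, related work and open questions.

**Contributions:**

1. A tight time-average version of the main theorem of [1], without Condition 1 (Theorem 2).
2. A $\mathrm{BDP}/n$ rule for randomized senders at a drop-tail queue, with neither condition (Theorem 4).
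3. A $\mathrm{BDP}/n+\sqrt{\mathrm{BDP}}$ rule, up to a logarithm, for unmodified senders at a marking router, with neither condition (Theorems 5 and 6).
4. A lower bound of this order for independent marking, when windows are large (Theorem 7).

| Buffer size | Setting | Guarantee | Source |
|---|---|---|---|
| $\Delta\,\mathrm{BDP}/\sqrt n$ | Drop-tail, Conditions 1 and 2 | Link always full | [1] |
| $O(\mathrm{BDP}/\sqrt n)$ | Drop-tail, few back-offs per round, mean total window $O(\mathrm{BDP})$ | Link usually full | **Theorem 2** |
| $O(\mathrm{BDP}/n)$ | Drop-tail, randomized senders, $n\ge1/\delta$ | Link usually full | **Theorem 4** |
| $O(L\cdot\mathrm{BDP}/n+\sqrt{L\cdot\mathrm{BDP}})$ | Uniform marking | Usually full, with no overflow | **Theorem 6** |
| $\Omega(\mathrm{BDP}/n+\sqrt{\mathrm{BDP}})$ | Blind back-offs, large windows, bounded mean load | Necessary for the row above | **Theorem 7** |

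*Table 1. Buffer sizes for $n$ flows, with new results in bold. "Usually" means in all but a fixed fraction $\delta\le1/10$ of rounds.*

## 2 Technical Preliminaries

### 2.1 The model

Time passes in rounds $t=0,1,\dots$ of one round-trip time (RTT) each. Flow $i$ has a real window $w_i(t)>0$, and the initial windows are arbitrary fixed numbers. In round $t$ a set $D(t)$ of flows *backs off*:
$$w_i(t+1)=\begin{cases}w_i(t)/2 & i\in D(t),\\ w_i(t)+1& i\notin D(t).\end{cases}$$
Let $W(t)=\sum_i w_i(t)$ and $M=\mathrm{BDP}+B$. As in [1], the utilization is $\mu(t)=\min(W(t)/\mathrm{BDP},1)$, and the buffer is full when $W(t)\ge M$. We assume $\mathrm{BDP}\ge2n$ throughout.

**Definition.** The *deficit* is $y(t)=(M-W(t))^+$. A round is *good* if $\mathrm{BDP}\le W(t)\le M$, and *bad* otherwise.

**Definition.** The *long-run average* of a process $X$ is $\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X(t)$. The *frequency* of an event is the long-run average of its indicator.

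Backing off costs flow $i$ exactly $h_i(t)=1+w_i(t)/2$ packets, compared with increasing. Put
$$J(t)=\sum_{i\in D(t)}h_i(t),\qquad K(t)=\sum_{i\in D(t)}h_i(t)^2,$$
so that
$$W(t+1)=W(t)+n-J(t).\tag{1}$$

### 2.2 A conservation law

The next lemma is a discrete form of the sawtooth area calculation behind the TCP throughput formula [3]. Altman, Barman, Tuffin and Vojnović [4] discovered, in continuous time, that aggregate throughput can be independent of which flow backs off. We exploit the same invariance.

**Lemma 1.** *Let the sets $D(t)$ be chosen in any way such that $\langle W\rangle<\infty$. Then*
$$\langle K\rangle\le\tfrac23\langle W\rangle+n\qquad\text{and}\qquad \lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb EJ(t)=n .$$

*Proof.* Let $\Phi(t)=\sum_i(w_i(t)+1)^2$. An increase adds $2w_i+3$ to term $i$, bringing it to $4h_i^2$. A back-off brings it to $h_i^2$ instead. Hence
$$\Phi(t+1)=\Phi(t)+2W(t)+3n-3K(t).$$
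Summing over $t$ and using $\Phi\ge0$ gives the first claim.

By (1), $\sum_{t<T}J(t)=nT+W(0)-W(T)$. Since $W$ grows by at most $n$ per round, with $k=\lceil\sqrt T\rceil$ we have $k\,\mathbb EW(T)\le\sum_{t<T}\mathbb EW(t)+nk^2=O(T)$. So $\mathbb EW(T)=o(T)$, which gives the second claim. ∎

Let $\mathcal F_t$ contain everything determined before the random back-off decisions of round $t$. Write
$$q_i=\Pr(i\in D(t)\mid\mathcal F_t),\qquad \Lambda(t)=\sum_iq_ih_i,\qquad \xi(t)=J(t)-\Lambda(t).$$
If the decisions are pairwise independent given $\mathcal F_t$, then $\mathbb E[\xi^2\mid\mathcal F_t]=\sum_i q_i(1-q_i)h_i^2\le\mathbb E[K\mid\mathcal F_t]$. Lemma 1 then gives
$$\langle\xi^2\rangle\le\tfrac23\langle W\rangle+n.\tag{2}$$
So when $\langle W\rangle=O(\mathrm{BDP})$, one round of independent decisions adds only $O(\sqrt{\mathrm{BDP}})$ noise to the queue.

### 2.3 Limits of the model

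The flows are long-lived, their number is fixed, and feedback takes effect in the next round. We ignore slow start, timeouts, integer rounding and bursts within a round. Our guarantees concern long-run averages and frequencies. We report no experiments.

## 3 Sizing buffers for drop-tail queues

### 3.1 The $\sqrt n$ rule holds on average without fairness

**Theorem 2.** *Consider $n$ Reno flows that back off only in rounds with $W(t)\ge M$, and suppose $\langle W\rangle\le U<\infty$. If at most*
$$\frac{3n^2}{2U+3n}+s$$
*flows back off in each round, then*
$$\big\langle(\mathrm{BDP}+B-W)^+\big\rangle\le s\left(\frac U{3n}+\frac12\right).$$

*Proof.* See Appendix A.

An adversary may choose which flows back off. The parameter $U$ is easy to bound. If the $(W-M)^+$ packets that do not fit belong to flows that back off, then $(W-M)^+\le2J$, and (1) lets us take $U=M+2n$.

The deficit controls both measures of utilization. Since $1-\mu\le y/\mathrm{BDP}$, and $\mu<1$ exactly when $y>B$,
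$$\langle1-\mu\rangle\le\frac{\langle y\rangle}{\mathrm{BDP}},\qquad \text{frequency of }\{\mu<1\}\le\frac{\langle y\rangle}{B}.\tag{3}$$
Take $s=\sqrt n$ and $U=O(\mathrm{BDP})$. Average utilization is then $1-O(1/\sqrt n)$ even with no buffer. A buffer of $O(\mathrm{BDP}/(\delta\sqrt n))$ fills the link in all but a $\delta$ fraction of rounds.

To compare with [1], suppose $\mathrm{BDP}\ge3n$ and Condition 2 holds in every round. Of Condition 1 we keep only its consequence $\langle W\rangle\le\Delta\,\mathrm{BDP}$. Theorem 2 applies with $U=\Delta\,\mathrm{BDP}$ and $s=\sqrt n$, and bounds the mean deficit by $\Delta\,\mathrm{BDP}/(2\sqrt n)$.

The theorem also forces $s\ge0$, which reveals a limit of the earlier conditions. Put $w^+=\Delta\,\mathrm{BDP}/n$. If $w^+\ge6$ and $n>25(w^+)^2$, then
$$\frac n{w^+}+\sqrt n<\frac{1.2\,n}{w^+}\le\frac{3n}{2w^++3}.$$
So with this many flows, Conditions 1 and 2 cannot both hold in every round.

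### 3.2 The bound is exact

Split the flows into $g$ groups of size $k$, and let the groups back off in rotation, one group every $p$ rounds. With $P=gp\ge2$, each window can cycle through $P-1,P,\dots,2P-2$. Let $M$ be the peak total window.

Each back-off round has $J=kP=np$, so the mean deficit is $n(p-1)/2$. Also $U=\langle W\rangle=\frac32n(P-1)$ and $s=k-n/P$. The bound of Theorem 2 is therefore $sP/2=n(p-1)/2$, and equality holds.

### 3.3 Flows may use different parameters

**Proposition 3.** *Suppose flow $i$ increases by $a_i>0$, or backs off to $\beta_iw_i$ with $0<\beta_i<1$. Let $A=\sum_ia_i$ and $\gamma=\max_i\frac{1-\beta_i}{1+\beta_i}$. Suppose back-offs occur only when $W\ge M$, that $\langle W\rangle\le U<\infty$, and that $\sum_{i\in D(t)}a_i\le\sigma A$ in every round. Then*
$$\langle y\rangle\le\sigma\gamma U-(1-\sigma)A/2.$$

*Proof.* See Appendix A.

If $w_i$ is read as a sending rate, then $a_i\propto\mathrm{RTT}_i^{-2}$ is the usual abstraction of unequal RTTs. It captures unequal growth, but not unequal feedback delays.

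### 3.4 Randomized Reno guarantees a $\mathrm{BDP}/n$ rule

The authors of [1] propose that a flow answer a loss by halving with probability $1/w_i$. We adjust their proposal so that every lost packet counts.

**Definition.** A *randomized Reno* flow that loses $\ell_i$ packets in a round backs off with probability $\ell_i/(w_i+2)$, using its own independent coin. Otherwise it increases its window.

**Theorem 4.** *Consider $n$ randomized Reno flows. In each round, let $(W-M)^+$ lost packets be divided among the flows in any way, with $0\le\ell_i\le w_i$, before the coins are tossed. Then*
$$\big\langle(\mathrm{BDP}+B-W)^+\big\rangle\le\frac{\mathrm{BDP}+B}{3n}+\frac76 .$$
*In particular, if $n\ge1/\delta$ and $B\ge2\,\mathrm{BDP}/(n\delta)$, the frequency of $\{\mu<1\}$ is at most $\delta$.*

*Proof.* See Appendix B.

This gives the $O(\mathrm{BDP}/n)$ algorithm sought in [1], for any fixed $\delta$. All flows may lose packets together, or one flow may take all the losses. The cost is a loss rate of two packets per flow per round on average.

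## 4 Sizing buffers for marking routers

We now return to unmodified Reno. In each round the router marks some flows, for instance with ECN, and these flows back off. We treat overflow in two ways.

- With a *soft buffer*, only marked flows back off. This describes a router with spare memory, for which $B$ is a limit on the queue length that it tries to respect.
- With a *hard buffer*, any set of additional flows may back off in a round with $W(t)>M$. An adversary who sees the past and present may choose this set.

**Definition.** A *uniform marking rule* marks each flow independently with a common probability. Given $n$, $\mathrm{BDP}$ and the design parameters, this probability depends only on $t$ and $W(t)$.

Such a rule needs no per-flow state if we idealize hashing as random. The router hashes each flow identifier with a fresh seed and compares the result with the marking probability.

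The simplest example is the *threshold rule*, which marks all flows when $W\ge2\,\mathrm{BDP}$ and none otherwise. If $B\ge\mathrm{BDP}+n$, then after finitely many rounds it keeps $W$ in $[\mathrm{BDP},2\,\mathrm{BDP}+n]$, and every round is good.

### 4.1 Uniform marking keeps the queue near a target

If the marking probability is $\rho$, the expected cost of the marks is $\rho(n+W/2)$. This does not depend on how $W$ is split among the flows. So the router can aim the next total window at $W^*=\mathrm{BDP}+B/2$ by choosing
$$\rho(t)=\frac{W(t)+n-W^*}{n+W(t)/2},\quad\text{clipped to }[0,1].\tag{4}$$

**Theorem 5.** *Consider $n$ Reno flows, a soft buffer of size $B>0$, and rule (4). Then $\langle W\rangle\le W^*+n/2$, and the frequency of bad rounds is at most*
$$\frac{2\,\mathrm{BDP}+B+4n}{3}\left(\frac4{B^2}+\frac1{2nB}\right).$$
*Pairwise independent marks are sufficient.*

*Proof.* See Appendix C.

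For example, take a 100 Gb/s link with a 100 ms RTT, 1500-byte packets and 1,000 flows. With $B=20{,}000$ packets, fewer than 2% of rounds are bad. The every-round guarantee of [1] asks for about 105,000 packets at $\Delta=4$.

### 4.2 A $\mathrm{BDP}/n+\sqrt{\mathrm{BDP}}$ rule

Our main upper bound makes the dependence on $\delta$ logarithmic and covers hard buffers.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $r=\min(n,\mathrm{BDP}/n)$. Put $L=\ln(4/\delta)$ for a soft buffer, and $L=\ln(60r/\delta)$ for a hard buffer. If*
$$B\ge C\left(L\,\frac{\mathrm{BDP}}n+\sqrt{L\cdot\mathrm{BDP}}\right),$$
*then there is a uniform marking rule under which $n$ Reno flows, from any initial windows, have bad rounds with frequency at most $\delta$.*

*Proof.* See Appendix D.

The rule changes (4) in two ways. It marks only once every $m$ rounds, for a suitable $m\ge1$. It also keeps the marking probability within 50% of a nominal value. The lower limit gives every window an exponential tail, and this takes the place of Condition 1. We have not optimized $C$, and our value is large.

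Replacing $\delta$ by $\delta/T$ gives a guarantee for whole intervals. For all but a $\delta$ fraction of starting times, each of the next $T$ rounds is good. This adds only $\ln T$ to $L$.

### 4.3 Blind marking cannot do better

**Definition.** Back-offs are *blind* if, given $\mathcal F_t$, the flows back off independently with probabilities $q_i=f_t(w_i(t))$, where $f_t(x)$ is nondecreasing and $f_t(x)/x$ is nonincreasing. The function $f_t$ may depend on the whole history, including all the windows.

Uniform marking is blind. So is marking or dropping each packet independently with probability $p_t$, however $p_t$ is computed, since then $f_t(x)=1-(1-p_t)^x$. Two independent blind signals $f,g$ combine into the blind signal $f+(1-f)g$. Thus the class also includes hard buffers whose overflow losses hit packets independently.

**Theorem 7.** *There are absolute constants $c,\omega_0>0$ with the following property. Consider $n$ Reno flows with blind back-offs, $\mathrm{BDP}\ge\omega_0n$ and $\langle W\rangle\le3\,\mathrm{BDP}$. If bad rounds have frequency at most $1/10$, then*
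$$B\ge c\left(\frac{\mathrm{BDP}}n+\sqrt{\mathrm{BDP}}\right).$$

*Proof.* See Appendix E.

**Corollary 8.** *Fix $0<\delta\le1/10$ and let $\mathrm{BDP}\ge\omega_0n$. Among blind rules with $\langle W\rangle\le3\,\mathrm{BDP}$, the smallest soft buffer with bad-round frequency at most $\delta$ is $\Theta(\mathrm{BDP}/n+\sqrt{\mathrm{BDP}})$.*

*Proof.* The lower bound is Theorem 7. Let $B=2\,\mathrm{BDP}/(n\delta)+4\sqrt{\mathrm{BDP}/\delta}$. If $B\le\mathrm{BDP}$, Theorem 5 gives frequency at most $8\,\mathrm{BDP}/B^2+\mathrm{BDP}/(nB)\le\delta$. Otherwise the threshold rule works with a buffer of $\mathrm{BDP}+n\le2B$. Both rules have $\langle W\rangle\le3\,\mathrm{BDP}$. ∎

Some restriction on the rule is necessary, since the rotation in Section 3.2 with $p=1$ holds $W$ constant. Theorem 4 does not conflict with the lower bound, because it allows frequent overflow.

## 5 Recommendations

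**For operators.** When the goal is average utilization, Theorem 2 needs only $n$, the mean total window, and the largest number of flows backing off in one round. Fairness does not have to be measured. When $n$ is well above $\sqrt{\mathrm{BDP}}$ and windows are large, Theorem 7 shows that tuning an independent marking probability cannot confine the queue to a range of order $\mathrm{BDP}/n$.

**For algorithm designers.** Theorems 4 to 6 share one idea: make the expected total reduction a function of the total window alone. The queue can then be steered without first equalizing the flows.

## 6 Related Work

The $\sqrt n$ rule comes from [2]. Dhamdhere, Jiang and Dovrolis [5] relate buffer size to the fraction of flows that see a loss. Our model, and the idea of randomizing Reno at the sender or through marks, come from [1].

The closest result to Theorem 2 is that of Altman et al. [4]. They show that if exactly one Reno flow backs off, instantly, whenever a link reaches capacity, then utilization is $1-1/(1+3n)$ whichever flow is chosen. Theorem 2 extends this to simultaneous back-offs and to rounds of one RTT, which produce the threshold $3n^2/(2U+3n)$. Its proof uses Kingman's method of squaring a queueing recursion [6].

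Lautenschlaeger [7] identifies $\frac23\mathrm{BDP}/n$ as the best-case buffer for idealized equal sawtooths. Lautenschlaeger and Francini [8] design a scheme that spaces out drops, and evaluate it experimentally. We know of no earlier proof of a $\mathrm{BDP}/n+\sqrt{\mathrm{BDP}}$ upper or lower bound.

Limit theorems for random marking [9, 10] hold $\mathrm{BDP}/n$ fixed as $n$ grows. In that scaling $\sqrt{\mathrm{BDP}}$ and $\mathrm{BDP}/\sqrt n$ have the same order, so the gap between them does not appear. Eun and Wang [11] and Enachescu et al. [12] obtain smaller buffers when utilization need only be close to one. That is a weaker goal than a full link in most rounds. Protocols such as DCTCP [13] reduce the queue by cutting windows more gently, whereas the flows in our theorems always halve.

## 7 Conclusion

In the round-based model, fairness is needed only to protect every single round. On average, the square root of $n$ rule follows from a conservation law and a limit on simultaneous back-offs. With randomized back-offs that limit can be dropped too, and the buffer can be smaller.

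Several questions remain. For hard buffers and fixed $\delta$, our upper and lower bounds differ by a factor of up to $O(\ln(2r))$. We do not know whether per-packet marking driven only by the queue length attains the lower bound. We have not treated unequal feedback delays or a changing number of flows. Finally, the constants in Theorems 6 and 7 are far from practical, and experiments are needed to find the real ones.

---

In the appendices we write $b=\mathrm{BDP}$ and $\omega=b/n\ge2$.

## A Proofs of Theorem 2 and Proposition 3

*Theorem 2.* Let $k=3n^2/(2U+3n)+s$. By (1), $y(t+1)\le(y(t)+J(t)-n)^+$. No flow backs off while $y(t)>0$, so $y(t)J(t)=0$. Squaring gives
$$y(t+1)^2\le y(t)^2-2ny(t)+J(t)^2-2nJ(t)+n^2 .$$
By Cauchy–Schwarz, $J(t)^2\le kK(t)$. Sum over $t<T$, take expectations, divide by $T$ and apply both parts of Lemma 1:
$$2n\langle y\rangle\le k\langle K\rangle-n^2\le\frac{k(2U+3n)}3-n^2=\frac{s(2U+3n)}3 .$$
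Dividing by $2n$ completes the proof. ∎

*Proposition 3.* Now $h_i=a_i+(1-\beta_i)w_i$, and (1) holds with $A$ in place of $n$. As in Lemma 1, the mean of $J$ tends to $A$. Put $\gamma_i=\frac{1-\beta_i}{1+\beta_i}$ and
$$\phi_i(x)=\frac{\gamma_i}{a_i}\Big(x+\frac{a_i\beta_i}{1-\beta_i}\Big)^2 .$$
Factoring differences of squares gives
$$\phi_i(w_i+a_i)-\phi_i(w_i)=2\gamma_iw_i+a_i,\qquad \phi_i(w_i+a_i)-\phi_i(\beta_iw_i)=h_i^2/a_i .$$
Telescoping $\sum_i\phi_i(w_i)$ therefore gives $\langle\sum_{i\in D}h_i^2/a_i\rangle\le2\gamma U+A$. By Cauchy–Schwarz, $J^2\le\sigma A\sum_{i\in D}h_i^2/a_i$. The argument for Theorem 2 now yields $2A\langle y\rangle\le\sigma A(2\gamma U+A)-A^2$. ∎

## B Proof of Theorem 4

Let $x(t)=(W(t)-M)^+$, and include the losses $\ell_i$ in $\mathcal F_t$. Since $q_i=\ell_i/(2h_i)$, we have $\Lambda(t)=x(t)/2$ for every division of the losses. By (1), $\sum_{t<T}J(t)\le nT+W(0)$. Hence $\langle x\rangle\le2n$ and $\langle W\rangle\le M+2n$.

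Define $\psi(t)=(y(t)+n)^2$ if $y(t)>0$, and $\psi(t)=0$ otherwise. We claim that
$$\psi(t+1)\le\psi(t)-2ny(t)+\xi(t)^2 .$$

- If $y(t)>0$, nobody backs off and $y(t+1)=(y(t)-n)^+$. So $\psi(t+1)\le y(t)^2\le\psi(t)-2ny(t)$.
- If $y(t)=0$, then $y(t+1)=(\xi(t)-n-x(t)/2)^+$. So $\psi(t+1)\le\xi(t)^2$.

Averaging the claim and using (2) gives $2n\langle y\rangle\le\frac23(M+2n)+n$, which is the stated bound. By (3) and $\omega\ge2$, the frequency of $\{\mu<1\}$ is at most
$$\frac{\omega/3+7/6}B+\frac1{3n}\le\frac\omega B+\frac1{3n}.$$
This is at most $\delta$ when $B\ge2\omega/\delta$ and $n\ge1/\delta$. ∎

## C Proof of Theorem 5

Let $e(t)=W(t)-W^*$ and $d=B/2$. There are three kinds of round.

- If $e(t)<-n$, nobody is marked, and $e(t+1)=e(t)+n<0$.
- If $e(t)>W^*$, everybody is marked, and $e(t+1)=(e(t)-W^*)/2\in(0,e(t)/2)$.
- Otherwise (4) is not clipped, and $e(t+1)=-\xi(t)$. Call these rounds *regular*.

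The first regular round occurs at a finite, deterministic time. From then on $W\le2W^*+n$, by induction. So in all three cases $\mathbb E[e(t+1)\mid\mathcal F_t]\le n/2$. This proves $\langle W\rangle\le W^*+n/2$, and (2) gives
$$\langle\xi^2\rangle\le(2b+B+4n)/3 .$$

A round is bad when $|e|>d$. Charge each bad round after the first regular round to the last regular round $t$ strictly before it, and write $\xi=\xi(t)$. If $|\xi|\le d$, nothing is charged to $t$.

If $\xi>d$, the errors up to the next regular round are $-\xi,-\xi+n,\dots$, all negative. The number of charged rounds is at most
$$1+\frac{\xi-d}n\le\frac{\xi^2}{d^2}+\frac{\xi^2}{4nd}.$$
If $\xi<-d$, these errors are positive and at least halve each round. If $k$ rounds are charged, then $|\xi|>2^{k-1}d$, so $k\le4^{k-1}\le\xi^2/d^2$.

Bad rounds therefore have frequency at most $\langle\xi^2\rangle\big(1/d^2+1/(4nd)\big)$, as claimed. ∎

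## D Proof of Theorem 6

In both settings $L\ge1$. If $n<10^5L$, the threshold rule works, because $b+n\le2b\le2\cdot10^5\,\omega L$. So assume $n\ge10^5L$.

**The rule.** Set
$$m=\lceil14000\,\omega L/n\rceil,\qquad A=mn,\qquad d=\sqrt{840A\omega L},$$
$$X^*=b+d+A-n,\qquad v=1+\frac{X^*}{2n},\qquad \rho^*=\frac mv=\frac{A}{n+X^*/2}.$$
Since $A-n\le14000\,\omega L$, we have $d\le3500\,\omega L+29\sqrt{bL}$. With $L\le n/10^5$, this gives $b\le X^*\le2b$. It follows that
$$2\le v\le2\omega,\qquad A\ge7000\,vL,\qquad \rho^*\le\frac{1+0.14\,\omega}{1+\omega/2}\le\frac23,\qquad \frac bA\le r.\tag{5}$$
We prove the theorem for every $B\ge2d+A-n$, a quantity that is $O(\omega L+\sqrt{bL})$. For such $B$ we have $M\ge X^*+d$.

The router marks only in the rounds $jm$, for $j=0,1,\dots$. Writing $X_j=W(jm)$ and $e_j=X_j-X^*$, it uses
$$\rho_j=\frac{A+e_j}{n+X_j/2},\quad\text{clipped to }[\rho^*/2,\;3\rho^*/2].$$
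Let $R_{ij}$ be independent uniform variables on $[0,1]$, and let $I_{ij}=\mathbf 1\{R_{ij}\le\rho_j\}$ indicate that flow $i$ is marked. Then
$$e_{j+1}=\bar e_j-\xi_j-Z_j,$$
where
$$\bar e_j=e_j+A-\rho_j(n+X_j/2),\qquad \xi_j=\sum_i(I_{ij}-\rho_j)h_i(jm).$$
Here $Z_j\ge0$ is the cost of the additional back-offs caused by overflow in rounds $jm,\dots,(j+1)m-1$. For a soft buffer, $Z_j=0$.

**Step 1: the drift.** Let $z_j^+=(e_j-A/2)^+$ and $z_j^-=(-e_j-A/2)^+$. We claim that
$$-z_j^-\le\bar e_j\le z_j^+ .\tag{6}$$
Without clipping, $\bar e_j=0$. The unclipped probability minus $\rho^*$ equals $e_j(1-\rho^*/2)/(n+X_j/2)$, which has the sign of $e_j$. So clipping from above requires $X_j>X^*$. In that case $\rho_j(n+X_j/2)\ge3A/2$, and $0<\bar e_j\le e_j-A/2$. Likewise, clipping from below requires $X_j<X^*$, and gives $e_j+A/2\le\bar e_j<0$. This proves (6).

**Step 2: the windows.** Define $Y_{i0}=w_i(0)$ and
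$$Y_{i,j+1}=\begin{cases}Y_{ij}/2+m&\text{if }R_{ij}\le\rho^*/2,\\ Y_{ij}+m&\text{otherwise.}\end{cases}$$
A flow with $R_{ij}\le\rho^*/2$ is always marked, and windows grow by at most one per round. So $w_i(jm)\le Y_{ij}$ by induction, for both kinds of buffer. The processes $Y_i$ are independent of one another.

Let $g_j=\mathbb E\exp(Y_{ij}/(8v))$ and $u=m/(8v)=\rho^*/8\le1/12$. Using $\sqrt x\le(1+x)/2$,
$$g_{j+1}\le e^u\big[(1-2u)g_j+2u\big]\le e^{-u}g_j+2ue^u .$$
Hence $\limsup_j g_j\le2ue^u/(1-e^{-u})\le2e^{2u}\le2e^{1/6}$. Put $H_{ij}=1+Y_{ij}/2\ge h_i(jm)$. Since $v\ge2$, for all large $j$ and all $i$,
$$\mathbb E\exp(H_{ij}/(4v))\le4 .\tag{7}$$

**Step 3: the noise.** Let $|\theta|\le1/(8v)$. We use $e^x\le1+x+\frac12x^2e^{|x|}$, and $h^2e^{h/(8v)}\le35v^2e^{h/(4v)}$ for $h\ge0$. Together with $\rho_j\le3\rho^*/2$, these give
$$\mathbb E\big[e^{\theta\xi_j}\mid\mathcal F_{jm}\big]\le\prod_i\Big(1+\tfrac{105}4\,\theta^2\rho^*v^2\exp(H_{ij}/(4v))\Big).$$
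The factors on the right are independent. By (7) and $n\rho^*v=A$, we get $\mathbb Ee^{\theta\xi_j}\le\exp(105Av\theta^2)$ for all large $j$. Therefore
$$\Pr(|\xi_j|>x)\le2\exp(105Av\theta^2-\theta x),\qquad0\le\theta\le1/(8v).$$
First take $\theta=\sqrt{L/(105Av)}$ and $x=d$. By (5) this $\theta$ is allowed and $\theta d\ge2L$. Next take $\theta=1/(840v)$ and integrate over $x\ge A/4$. For all large $j$ we obtain
$$\Pr(|\xi_j|>d)\le2e^{-L},\qquad \mathbb E\big(|\xi_j|-\tfrac A4\big)^+\le1680\,v\,e^{-A/(6720v)}\le\tfrac A4e^{-L}.\tag{8}$$

**Step 4: counting bad rounds.** In this step frequencies are taken over $j$. Call the rounds $jm+1,\dots,(j+1)m$ *block $j$*.

By (6) and $Z_j\ge0$, we have $z_{j+1}^+\le(z_j^++|\xi_j|-A/2)^+$. It follows that
$$z_{j+1}^++\tfrac A4\mathbf 1\{z_{j+1}^+>0\}\le z_j^++\big(|\xi_j|-\tfrac A4\big)^+ .\tag{9}$$
Summing and using (8), the event $z_j^+>0$ has frequency at most $e^{-L}$.

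Throughout block $j$ we have $W\le X^*+\bar e_j-\xi_j$. So the block can overflow only if $z_j^+>0$ or $|\xi_j|>d$, which has frequency at most $3e^{-L}$. The event $Z_j>0$ requires an overflow in block $j-1$ or block $j$. Its frequency $\zeta$ is thus at most $6e^{-L}$, and $\zeta=0$ for a soft buffer.

When $Z_j=0$, inequality (9) also holds with $z^-$ in place of $z^+$. When $Z_j>0$, the left side of that version is at most $X^*\le2b$, because $W\ge0$. Summing again and using (5), the event $z_j^->0$ has frequency at most $e^{-L}+8r\zeta$.

Finally, suppose $z_j^+=z_j^-=Z_j=0$ and $|\xi_j|\le d$. Then $|e_{j+1}|\le d$, and $W$ climbs to $X_{j+1}$ in steps of $n$ during block $j$. So throughout the block,
$$b=X^*-d-(A-n)\le W\le X^*+d\le M .$$
All blocks have the same length, so bad rounds have frequency at most $4e^{-L}+(1+8r)\zeta$. This equals $4e^{-L}=\delta$ for a soft buffer. For a hard buffer it is at most $(10+48r)e^{-L}\le\delta$. ∎

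## E Proof of Theorem 7

We use Erdős's form of the Littlewood–Offord lemma [14]. Suppose $N\ge1$ real numbers are each at least $a>0$. Then the sum of a uniformly random subset lies in a given half-open interval of length $a$ with probability at most
$$2^{-N}\binom N{\lfloor N/2\rfloor}\le\min\big(\tfrac12,N^{-1/2}\big).$$

Set $\varepsilon=10^{-4}$, $\omega_0=640/\varepsilon$ and $c_0=\varepsilon^{3/2}/24$.

Call a flow *large* if $w_i\ge\omega/4$. Let $J_{\rm large}$ and $\Lambda_{\rm large}$ be the contributions of large flows to $J$ and $\Lambda$, and let $f^*=f_t(\omega/4)$. Suppose $W\ge b$. The $h_i$ of the large flows then add up to at least $3b/8$. The remaining $h_i$ add up to at most $n+b/8\le b/4$. Since $f_t$ is nondecreasing, $\Lambda_{\rm large}\ge3bf^*/8$ and $\Lambda-\Lambda_{\rm large}\le bf^*/4$. Hence
$$\Lambda_{\rm large}\ge\Lambda/2\quad\text{and}\quad f^*\le8\Lambda/(3b)\qquad\text{whenever }W\ge b.\tag{10}$$

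**Case 1: $n\le\omega/32$.** We show that $B>\omega/32$. Suppose not.

Let $G(x)=(x-M)^+-(b-x)^+$. This function vanishes on $[b,M]$ and has slope one elsewhere. Let $G_t=G(W(t))$, and let $E_t$ indicate that round $t$ or round $t+1$ is bad. We always have $G_{t+1}-G_t\le nE_t$. In two situations we can say more.

- If $W(t)<b$, then $E_t=1$ and $G_{t+1}-G_t\le n-J$.
- If $W(t)\ge b$ and $J_{\rm large}>0$, then $J_{\rm large}\ge\omega/8\ge2(n+B)$. So $G_{t+1}-G_t\le-(J-n-B)\le-J_{\rm large}/2$.

With (10), it follows that in every round
$$\mathbb E[G_{t+1}-G_t]\le n\,\mathbb EE_t-\tfrac14\mathbb EJ(t).$$
Now $G\ge-b$ and $\langle E\rangle\le1/5$, and the mean of $J$ tends to $n$ by Lemma 1. Averaging gives $n/4\le n/5$, a contradiction.

**Case 2: $n>\omega/32$.** We show that $B>c_0\sqrt b$. Suppose not. Here $b<32n^2$, so $B\le n/2$.

Let $\kappa=\sum_iq_ih_i^2$. By Lemma 1, $\langle\kappa\rangle\le2b+n\le3b$. Call a round *typical* if it is good and $\kappa\le12b$. Rounds that are not typical have frequency at most $1/10+1/4=0.35$.

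We claim that a typical round is followed by a good round with conditional probability at most $5/8$. Bad rounds then have frequency at least $0.65\cdot3/8>1/10$, a contradiction.

To prove the claim, condition on $\mathcal F_t$ in a typical round. The next round is good exactly when $J$ lies in a certain interval $\mathcal I$ of length $B$. This interval contains $n$, so $\mathcal I\subseteq[n/2,3n/2]$.

If $\Lambda\le n/4$, Markov's inequality gives $\Pr(J\in\mathcal I)\le1/2$. If $\Lambda\ge30n$, Chebyshev's inequality gives the same bound, since $\operatorname{Var}J\le\kappa\le384n^2$. So assume $n/4<\Lambda<30n$. By (10), $f^*\le80/\omega$.

Let $S=\{i:\varepsilon\omega\le w_i\le\omega/\varepsilon\}$. Flows with smaller windows contribute at most $f^*(n+\varepsilon b/2)\le41\varepsilon n$ to $\Lambda$. Flows with larger windows contribute at most $2\varepsilon\kappa/\omega\le24\varepsilon n$. Let $J_{\rm out}$ be the part of $J$ due to flows outside $S$. Since $65\varepsilon\le1/16$,
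$$\Pr(J_{\rm out}\ge n/2)\le\tfrac18,\qquad\sum_{i\in S}q_ih_i\ge\tfrac n8 .$$
Put $a=\varepsilon\omega/2$. For $i\in S$ we have $a\le h_i\le\omega/\varepsilon$. Because $f_t(x)/x$ is nonincreasing, we also have $q_i\le f_t(\omega/\varepsilon)\le4f^*/\varepsilon\le1/2$.

We now use a standard splitting of the coins. Make each $i\in S$ a *candidate* independently with probability $2q_i$, and let each candidate back off on a fair coin toss. The number $N$ of candidates satisfies
$$\mathbb EN\ge\nu:=\frac{\varepsilon n}{4\omega},\qquad\operatorname{Var}N\le\mathbb EN .$$
Given $J_{\rm out}$ and a nonempty set of candidates, Erdős's lemma applies to $J-J_{\rm out}$.

*Suppose $B<a$.* When $N\ge1$, the lemma bounds the conditional probability of $J\in\mathcal I$ by $1/2$. When $N=0$, this event requires $J_{\rm out}\ge n/2$. The total is at most $5/8$.

*Suppose $B\ge a$.* Then $a\le c_0\sqrt{n\omega}$, which gives $\nu\ge\varepsilon^3/(16c_0^2)=36$. By Chebyshev's inequality, $\Pr(N<\nu/2)\le4/\nu\le1/8$. The interval $\mathcal I$ is covered by at most $2B/a$ half-open intervals of length $a$. So when $N\ge\nu/2$, the conditional probability of $J\in\mathcal I$ is at most
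$$\frac{2B}a\sqrt{\frac2\nu}=\frac{4\sqrt8\,B}{\varepsilon^{3/2}\sqrt b}\le\frac{4\sqrt8}{24}<\frac12 .$$
The total is again at most $5/8$, which proves the claim.

In Case 1 we have $\omega+\sqrt b\le2\omega$, and in Case 2 we have $\omega+\sqrt b\le7\sqrt b$. The theorem follows with $c=c_0/7$. ∎
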